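# A Nearly Linear-Time Approximation Scheme for Minimizing Total Biharmonic Distance with a Fixed Number of New Links

Claude

*Autonomous unpublished manuscript*

## Abstract

The total biharmonic distance measures how poorly a network is connected and how strongly it amplifies noise. We consider minimizing it by adding $k$ edges to a connected unweighted graph with $n$ nodes and $m$ edges, where every missing edge is a candidate. We give a randomized algorithm that adds exactly $k$ edges and, with high probability, attains a value within a factor $1+\epsilon$ of the minimum. Its expected running time is $m(\log n)^{\mathrm{poly}(k/\epsilon)}$, which is nearly linear for fixed $k$ and $\epsilon$. In contrast, we prove that exact minimization is NP-hard, and W[1]-hard with parameter $k$. The algorithm rests on a pruning theorem: in nearly linear time, one can list polylogarithmically many node tuples of a fixed length that approximately reproduce the effective resistances within every tuple of that length. For fixed $k$ and $\epsilon$, the same method gives nearly linear-time approximation schemes for the Kirchhoff index, the total harmonic distance of any fixed order, the algebraic connectivity, and the number of spanning trees.

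## 1 Introduction

Distances defined through the graph Laplacian account for all routes between two nodes. The best known are the resistance distance [2] and the biharmonic distance [3]. Summing the former, and the square of the latter, over all node pairs gives the Kirchhoff index and the total biharmonic distance. These sums govern the response of consensus systems and oscillator networks to disturbances [4, 5].

Zhou and Zhang [1] asked how to minimize the total biharmonic distance of a large graph by adding a small number $k$ of edges. The choice matters even for $k=1$. If two cliques of equal size are joined by a path of length $\sqrt n$, one well-placed edge reduces the objective by a factor of order $n$.

Exhaustive search examines up to $n^{2k}$ edge sets, so the algorithms in [1] are greedy. One takes cubic time and has a guarantee based on a submodularity ratio of at least $(\lambda_2/n)^5$, where $\lambda_2$ is the algebraic connectivity. The fastest restricts attention to the nodes on an approximate convex hull. Its speed depends on that hull being small, and its guarantee concerns the gradient of each selected edge rather than the final value. This leaves a basic question. Can the candidates in every graph be pruned quickly to a few, without losing a nearly optimal solution?

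We answer this question affirmatively for every fixed budget. Our contributions are as follows.

- We give a randomized $(1+\epsilon)$-approximation for the problem posed in [1], in expected time $m(\log n)^{\mathrm{poly}(k/\epsilon)}\le 2^{\mathrm{poly}(k/\epsilon)}m^{1+o(1)}$ (Theorem 3.1). It uses exactly $k$ missing edges and applies to every connected unweighted graph. Theorem 4.7 treats algebraic connectivity and spanning trees.

- We show that approximate copies of all resistance patterns on a fixed number of nodes can be found in nearly linear time (Theorem 4.4 and Corollary 4.5). This is the main technical result.

- We prove that exact minimization is NP-hard and W[1]-hard (Theorem 3.2). Under the Exponential Time Hypothesis, the exponent of exhaustive search is optimal up to a constant factor.

## 2 Preliminaries

### 2.1 Notations

We write $e_v$ for a standard basis vector, $b_{uv}=e_u-e_v$, and $\preceq$ for the positive semidefinite order. The entries of a *tuple* of nodes are always distinct. We assume $n\ge4$ and use $\log$ for the binary logarithm. "With high probability" means with probability at least $1-n^{-c}$ for any desired constant $c$. Running times are expected values.

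The symbol $\tilde O_x(\cdot)$ hides a factor $(\log n)^{\mathrm{poly}(x)}$. Since $(\log n)^a\le 2^{a^2+(\log\log n)^2}$, this factor is at most $2^{\mathrm{poly}(x)}n^{o(1)}$. When proving such a bound, we may assume that $n$ is *large*, meaning $n\ge2^{\mathrm{poly}(x)}$ for a suitable polynomial. On smaller graphs, enumerating all tuples or all edge sets fits within the bound.

### 2.2 Graph and Related Matrices

Throughout, $G=(V,E)$ is a connected simple unweighted graph with incidence matrix $\mathbf B$ and Laplacian $L=\mathbf B^\top\mathbf B$. The eigenvalues of $L$ satisfy $\lambda_1=0$ and $n^{-2}\le\lambda_2\le\dots\le\lambda_n\le n$. Adding an edge set $T$ gives the graph $G_T$, with Laplacian $L_T$. In intermediate steps, an edge of $T$ that already belongs to $E$ counts as a parallel edge.

For a *shift* $s>0$, define
$$X_s=(L+sI)^{-1},\qquad H_s=sX_s,\qquad R_s(u,v)=b_{uv}^\top X_sb_{uv}.$$
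Let $g_s(u,v)$ be the entries of $X_s$, and put $g_s(v)=g_s(v,v)$. Each row of $H_s$ is a probability distribution.

The quantity $R_s$ is the effective resistance in the network obtained by joining every node to one extra node with conductance $s$. It decreases in $s$. Its limit $R_0$ as $s\to0$ is the resistance distance of $G$. We refer to [10] for standard facts about electrical networks.

For $\sigma\le s$, diagonalizing $L$ gives
$$X_\sigma-X_s=(1-\sigma/s)H_sX_\sigma,\qquad X_s\preceq X_\sigma\preceq\frac s\sigma X_s,\qquad \frac1{n+s}\le g_s(v)\le\frac1s. \tag{1}$$

We call $\kappa_s(u,v)=g_s(u,v)/\sqrt{g_s(u)g_s(v)}$ the *correlation* of $u$ and $v$. The next lemma is a form of Harnack's inequality.

**Lemma 2.1.** *The correlation $\kappa_s(u,v)$ is nonincreasing in $s$. If $y_0$ and $y_1$ are images of nonzero nonnegative vectors under $H_s$, then*
$$\left|\ln\frac{y_1(u)}{y_0(u)}-\ln\frac{y_1(v)}{y_0(v)}\right|\le2\ln\frac1{\kappa_s(u,v)}.$$

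*Proof.* Consider the continuous-time random walk with generator $-L$. Let $\tau_v$ be its hitting time of $v$, and put $h(u,v)=\mathbb E_ue^{-s\tau_v}$. The strong Markov property gives $g_s(u,v)=h(u,v)g_s(v)$. Hence $\kappa_s(u,v)^2=h(u,v)h(v,u)$, which is nonincreasing in $s$.

The same property gives $y_1(u)\ge h(u,v)y_1(v)$ and $y_0(v)\ge h(v,u)y_0(u)$. Multiplying these proves one side of the inequality. Exchanging $u$ and $v$ proves the other. ∎

**Lemma 2.2.** *For $u\ne v$ and $0<s\le\sigma$,*
$$\frac1{R_s(u,v)}\le\frac1{R_\sigma(u,v)}\le\frac1{R_s(u,v)}+\frac1{g_\sigma(v)}.$$

*Proof.* The first inequality follows from (1). For the second, recall that $1/R_\sigma(u,v)$ is the minimum of $f^\top(L+\sigma I)f$ subject to $f(v)-f(u)=1$.

Let $f_1$ be the voltage in $G$ with $f_1(v)=1$ and $f_1(u)=0$. Let $f_2=g_\sigma(\cdot,v)/g_\sigma(v)$. The function $f=\min(f_1,f_2)$ is feasible and satisfies $0\le f\le f_2$. Across each edge, its squared difference is at most the sum of those of $f_1$ and $f_2$. Thus
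$$f^\top(L+\sigma I)f\le f_1^\top Lf_1+f_2^\top(L+\sigma I)f_2=\frac1{R_0(u,v)}+\frac1{g_\sigma(v)}.$$
Finally, $R_0\ge R_s$. ∎

### 2.3 Biharmonic Distances and Related Metrics

For an integer $p\ge1$, let $\Phi_p(G)=\sum_{i\ge2}\lambda_i^{-p}$. The *total $p$-harmonic distance* is
$$\sum_{u<v}b_{uv}^\top (L^\dagger)^pb_{uv}=n\Phi_p(G),$$
where $L^\dagger$ is the pseudoinverse. For $p=1$ this is the Kirchhoff index. For $p=2$ it is the *total biharmonic distance* $B(G)$. Adding edges cannot decrease an eigenvalue, so it cannot increase $\Phi_p$.

## 3 Problem Formulation

We first state the problem and our results on it. We then reduce its objective to a bounded number of resistances.

### 3.1 Problem Statement

**Problem 1** ([1]). Let $Q$ be the set of all pairs of distinct nonadjacent nodes of $G$, and let $1\le k\le|Q|$. Find $T\subseteq Q$ with $|T|=k$ that minimizes $B(G_T)$.

**Theorem 3.1.** *Fix an integer $p\ge1$. Given $G$, $k$ and $\epsilon\in(0,1]$, Algorithm 3 runs in time $m(\log n)^{\mathrm{poly}(k/\epsilon)}$ and returns $T\subseteq Q$ with $|T|=k$. With high probability,*
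$$\Phi_p(G_T)\le(1+\epsilon)\min_{T^*\subseteq Q,\ |T^*|=k}\Phi_p(G_{T^*}).$$
*The polynomial depends only on $p$. The case $p=2$ is Problem 1.*

The next theorem, proved in Appendix A, explains why approximation is needed.

**Theorem 3.2.** *Problem 1 is NP-hard, and W[1]-hard with parameter $k$. For deterministic algorithms and every computable function $f$, the following hold.*

1. *Under the Exponential Time Hypothesis, it cannot be solved in time $f(k)n^{o(k)}$.*
2. *Unless $\mathrm{FPT}=\mathrm{W}[1]$, it has no $(1+\epsilon)$-approximation in time $f(k)\,\mathrm{poly}(n/\epsilon)$.*

### 3.2 Properties of Objective Function

Put $D_s(T)=\ln\det(L_T+sI)$. A few such determinants control the objective. To see this, define
$$\varphi(x)=\frac1{(p-1)!}\sum_{j=0}^p(-1)^{j+1}\binom pj\ln(x+1+j)=\int_{[0,1]^p}\frac{dt}{(x+1+t_1+\dots+t_p)^p}.$$
The equality is the integral formula for a $p$-th finite difference. Thus $\varphi$ is positive and decreasing, and
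$$(x+p+1)^{-p}\le\varphi(x)\le x^{-p}. \tag{2}$$

Let $\mu_i$ and $\mu_i'$ be the eigenvalues of $L_T$ and $L_{T'}$. Suppose that
$$|D_{js}(T')-D_{js}(T)|\le\eta\qquad(j=1,\dots,p+1). \tag{3}$$
Summing the first expression for $\varphi$ over the eigenvalues, and cancelling the common term $\varphi(0)$, gives
$$\sum_{i\ge2}\varphi(\mu_i'/s)\le\sum_{i\ge2}\varphi(\mu_i/s)+2^p\eta. \tag{4}$$

**Lemma 3.3.** *Let $\gamma=\epsilon/(16p(p+1))$, $\eta=\epsilon\gamma^p/2^{p+3}$ and $s=\gamma\,\Phi_p(G_T)^{-1/p}$. Then (3) implies*
$$\Phi_p(G_{T'})\le\frac{1+\epsilon/8}{1-\epsilon/8}\,\Phi_p(G_T).$$

*Proof.* Write $x_i=\mu_i'/s$. By (2) and (4),
$$\sum_{i\ge2}\varphi(x_i)\le(1+\epsilon/8)\gamma^p\le(2\gamma)^p.$$
Hence $x_i+p+1\ge1/(2\gamma)$ for every $i\ge2$, and so $x_i/(x_i+p+1)\ge1-\epsilon/(8p)$. Using (2) again gives $\varphi(x_i)\ge(1-\epsilon/8)x_i^{-p}$. Sum this over $i$ and substitute $\gamma^p=s^p\Phi_p(G_T)$. ∎

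The determinants, in turn, depend only on the resistances between the endpoints of the new edges. This dependence is stable even when those resistances have very different sizes.

**Lemma 3.4.** *Let $(v_1,\dots,v_K)$ and $(v_1',\dots,v_K')$ be tuples such that, for all $i\ne j$,*
$$\frac1{1+\delta}\le\frac{R_s(v_i',v_j')}{R_s(v_i,v_j)}\le1+\delta. \tag{5}$$
*Let $T$ consist of at most $k$ pairs from the first tuple, and let $T'$ consist of the corresponding pairs from the second. Then $|D_s(T')-D_s(T)|\le k\sqrt{2K\delta}$.*

*Proof.* In the network defining $R_s$, eliminate all nodes outside the first tuple. The Schur complement is the Laplacian $C$ of a connected network on $K$ nodes, with conductances $c_{ij}\ge0$ and unchanged resistances. Define $C'$ in the same way from the second tuple. Then
$$\operatorname{Tr}(CC'^\dagger)=\sum_{i<j}c_{ij}R_s(v_i',v_j')\le(1+\delta)\operatorname{Tr}(CC^\dagger)=(1+\delta)(K-1).$$
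The same bound holds with $C$ and $C'$ exchanged. The $K-1$ positive eigenvalues $\beta_i$ of $CC'^\dagger$ therefore satisfy
$$\sum_i(\ln\beta_i)^2\le\sum_i(\beta_i+\beta_i^{-1}-2)\le2K\delta.$$
Thus $e^{-r}C^\dagger\preceq C'^\dagger\preceq e^rC^\dagger$, where $r=\sqrt{2K\delta}$.

Let $\mathbf F$ be the $|T|\times K$ incidence matrix of $T$. The matrix determinant lemma gives
$$D_s(T)-D_s(\emptyset)=\ln\det(I+\mathbf FC^\dagger\mathbf F^\top),$$
and likewise for $T'$ and $C'$. These two matrices have order at most $k$ and agree within a factor $e^r$ in the semidefinite order. ∎

## 4 Fast Approximation Algorithm

By Section 3.2, it suffices to find a tuple whose resistances imitate those of an optimal solution. There are few resistance patterns, so we can try them all. The difficulty is to find nodes that realize a given pattern.

A Euclidean embedding alone does not make this easy. Take the points $e_a$ for the nodes of an arbitrary graph and the points $e_a+e_b$ for its edges, in two different colors. Finding approximate colored patterns among these points is as hard as finding cliques.

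We use the positivity of $H_s$ instead. Each node receives random labels drawn from its rows of $H_s$, at increasing shifts $s$, in such a way that correlated nodes receive equal labels. Just before two nodes are separated, their entry of $X_s$ is already small. By (1), their entry of $X_\sigma$ is then close to an average over a row of $H_s$. Their common labels are samples from that row, so one node can estimate the average without knowing the other. The search then becomes a matching problem in a tree.

Until the end of the proof of Theorem 4.4, fix integers $K,J\ge1$ and $\delta\in(0,1]$. Set
$$x=KJ/\delta,\qquad\theta=(\delta/100)^2,\qquad\Lambda=\{n^{-4}(1+\theta)^i:i=0,1,\dots\}\cap(0,n^2].$$
The grid $\Lambda$ has $O(\theta^{-1}\log n)$ elements.

### 4.1 Projection Technique and Laplacian Solver

We use two known tools.

**Lemma 4.1** ([6, 7]).

1. *A symmetric diagonally dominant system $My=b$ with $O(m)$ nonzero entries can be solved to relative error $\xi$ in the $M$-norm in time $m(\log n)^{O(1)}\log(1/\xi)$.*
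2. *For any $\mathrm{poly}(n)$ given vectors, a scaled random sign matrix with $O(\xi^{-2}\log n)$ rows preserves all inner products $\langle y,y'\rangle$ within $\xi\|y\|\|y'\|$, with high probability.*

Every system below has a polynomially bounded right-hand side and nonzero eigenvalues at least $n^{-4}$. We can therefore solve it to additive error $n^{-c}$ in each entry, for any constant $c$.

Define
$$\phi_\sigma(v)=\begin{pmatrix}\mathbf B\\ \sqrt\sigma I\end{pmatrix}X_\sigma e_v,\qquad\text{so that}\qquad\langle\phi_\sigma(u),\phi_\sigma(v)\rangle=g_\sigma(u,v).$$
As in [8], one solve gives one coordinate of a random projection of all these vectors. For all $v$ and $\sigma\in\Lambda$, we thus obtain estimates with
$$|\tilde g_\sigma(v)-g_\sigma(v)|\le\theta g_\sigma(v). \tag{6}$$
By using a slightly finer projection and rounding, we ensure that the estimates take only $O(\theta^{-1}\log n)$ values. We call these values *scales*.

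Fix $\sigma\in\Lambda$ and a scale $\Delta$, and let $W=\{u:\tilde g_\sigma(u)\le\Delta\}$. Define a vector-valued function $\psi$ on $V$ by
$$\psi=\phi_\sigma\ \text{ on }W,\qquad (L+\sigma I)\psi=0\ \text{ outside }W.$$
By the maximum principle, each $\psi(c)$ is a combination of the vectors $\phi_\sigma(u)$, $u\in W$, with nonnegative coefficients of sum at most one. We claim that
$$\|\psi(c)\|^2\le2\Delta,\qquad\langle\psi(c),\psi(u)\rangle=g_\sigma(c,u)\qquad(c\in V,\ u\in W). \tag{7}$$
The bound follows from (6). The identity holds because both sides, as functions of $c$, agree on $W$ and solve the same equations outside $W$.

For $s\in\Lambda$, put $\bar\psi_s(v)=\sum_cH_s(v,c)\psi(c)$.

**Lemma 4.2.** *In time $\tilde O_x(m)$ we can compute the estimates $\tilde g$, together with sketches of dimension $\tilde O_x(1)$ of all vectors $\psi(v)$ and $\bar\psi_s(v)$, for all $\sigma$, $\Delta$ and $s$. With high probability, (6) holds, and for each $(\sigma,\Delta)$ the sketches preserve all inner products within $\theta\Delta$.*

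*Proof.* Draw a new projection after the estimates are fixed. For each of its coordinates, one solve gives the projected $\phi_\sigma$. A solve with the principal submatrix on $V\setminus W$ gives the projected $\psi$. One more solve applies $H_s$. The last two maps do not increase the maximum norm, so solver errors remain negligible. Now apply Lemma 4.1 and (7). ∎

From now on we condition on the event in Lemma 4.2.

### 4.2 Random Labels

Identify the nodes with distinct binary strings of length $\lceil\log n\rceil$. Set $w=2\ln(1/\theta)+1$.

**Algorithm 1: Split$(s)$**

1. Choose $q$ uniformly from $\{2^{-i}:0\le i\le\lceil3\log n\rceil\}$. Put each node into a set $S$ independently with probability $q$.
2. For each bit position $b$ and each $a\in\{0,1\}$, let $y_{b,a}=H_s(\mathbf 1_{\{c\in S:\,c_b=a\}}+q\mathbf 1)$.
3. For each node $u$, compute a number $o_b(u)$ within $1/2$ of $\ln(y_{b,1}(u)/y_{b,0}(u))$. Let $\pi(u)=\min_b|o_b(u)|$.
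4. Choose $j$ uniformly from $\{1,\dots,K+1\}$.
5. If $\pi(u)\ge jw$, label $u$ by the string whose $b$-th bit is 1 exactly when $o_b(u)>0$. If $\pi(u)<(j-1)w$, label $u$ by $\bot$. Otherwise discard $u$.

Since $y_{b,a}\ge q\ge n^{-3}/2$, Step 3 needs only inverse-polynomial accuracy. One call, which we term a *round*, therefore uses $O(\log n)$ solves.

**Lemma 4.3.** *For large $n$, there is a number $\rho$ with $1/\rho=\tilde O_x(1)$ such that Split$(s)$ has the following properties.*

1. *If $u$ and $v$ are kept and receive different labels, then $\kappa_s(u,v)\le\theta$.*
2. *Let $P$ be a set of $K$ nodes, let $v\in P$, and let $H_s(v,c)\ge n^{-2}$. With probability at least $\rho H_s(v,c)$, all of $P$ is kept and $v$ receives the label $c$.*

*Proof.* For the first claim, we find a position $b$ with $|o_b(u)-o_b(v)|\ge w$. If both labels are strings, take a position where they differ. If one label is $\bot$, take the position attaining the minimum for that node. The exact logarithms then differ by at least $w-1=2\ln(1/\theta)$, and Lemma 2.1 applies.

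For the second claim, put $h=H_s(v,c)$ and $A=e^{(K+1)w+1}$. For $n\ge6A$, one of the possible values of $q$ lies in $(h/(6A),h/(3A)]$. Suppose it is chosen. Then $c\in S$ with probability $q$. Independently, Markov's inequality gives
$$\sum_{c'\in S\setminus\{c\}}H_s(v,c')\le2q$$
with probability at least $1/2$.

When both events occur, $y_{b,c_b}(v)\ge3Aq$ and $y_{b,1-c_b}(v)\le3q$ for every $b$. So $\pi(v)\ge(K+1)w$, and $v$ receives the label $c$ for every choice of $j$. The $K+1$ intervals $[(j-1)w,jw)$ are disjoint, so at least one choice of $j$ keeps all of $P$. We may therefore take
$$\rho=\frac1{12A(K+1)(3\log n+2)}.\qquad∎$$

### 4.3 Pruning Technique

Let $N=\lceil8/\theta\rceil$ and $\ell=KJ\lceil2/\theta+1\rceil$. A *probe* is a triple $(\sigma,\Delta,s)$, where $\sigma\le s$ belong to $\Lambda$ and $\Delta$ is a scale.

To execute a probe, run $N$ independent rounds of Split$(s)$. If the labels $c_1,\dots,c_N$ of a node $v$ all name nodes, define
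$$z(v)=\frac1N\sum_{i=1}^N\psi(c_i),$$
using the function $\psi$ for $(\sigma,\Delta)$. From the sketches, compute integer multiples $a(v)$ and $d(v)$ of $\theta\Delta$ such that
$$|a(v)-\langle z(v),\psi(v)\rangle|\le2\theta\Delta,\qquad\big|d(v)-\|z(v)-\bar\psi_s(v)\|^2\big|\le5\theta\Delta. \tag{8}$$
Each has $O(1/\theta)$ possible values. For all other nodes, record $a(v)$ and $d(v)$ as undefined.

A *plan* is a sequence of at most $\ell$ probes, possibly with repetitions, in nondecreasing order of $s$. Its probes are executed independently and in that order. A node *survives* if it is kept in every round.

We allow the nodes to carry input colors. The *signature* of a survivor $v$ consists of its color and the values $\tilde g_\sigma(v),\tilde g_s(v),a(v),d(v)$ for all probes. The *type* of a tuple of survivors consists of their signatures and, for each pair, the first round in which their labels differ, or $\infty$ if there is none.

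**Algorithm 2: Prune$(K,J,\delta)$**

1. Compute the estimates and sketches of Lemma 4.2.
2. Execute every possible plan $O\big((2\rho^{-N})^\ell(K+J)\log n\big)$ times independently.
3. After each execution, output one $K$-tuple of survivors of every type that occurs.

**Theorem 4.4.** *Suppose there are $\chi$ input colors. Algorithm 2 takes time $\chi^K\tilde O_x(m)$ and outputs $\chi^K\tilde O_x(1)$ tuples. With high probability, the following holds for every tuple $(v_1,\dots,v_K)$ and every set $\Sigma\subseteq[n^{-4},n]$ of at most $J$ shifts. Some output tuple $(v_1',\dots,v_K')$ has the same sequence of colors and satisfies*
$$|g_\sigma(v_i',v_j')-g_\sigma(v_i,v_j)|\le\delta\max\{g_\sigma(v_i),g_\sigma(v_j)\}$$
*for all $i,j$ and all $\sigma\in\Sigma$.*

*Proof.* **Running time.** The numbers of plans and repetitions are $\tilde O_x(1)$, and there are $\chi^K\tilde O_x(1)$ possible types. It remains to implement Step 3 for one type.

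Store the label sequences of the survivors in a trie, and attach each survivor as a separate leaf below its sequence. At each depth, the type must partition the positions $1,\dots,K$ into classes that have not yet been separated. If it does not, the type cannot occur.

Working upwards, determine for every trie node and every class at its depth whether the class can be placed below that node. At a leaf, this is a comparison of signatures. At an inner node, the subclasses must be placed below distinct children. This is a bipartite matching problem in which it suffices to retain $K$ eligible children per subclass. So a tuple of the given type, if one exists, is found in time $\tilde O_x(n)$.

**Choice of plan.** Fix the tuple, and assume for now that $\Sigma\subseteq\Lambda\cap[n^{-4},n]$. For each node $v$ of the tuple and each $\sigma\in\Sigma$, put $\Delta=\tilde g_\sigma(v)$ and $s_0=\sigma$. While $g_{s_t}(v)>2\theta\Delta$, let $s_{t+1}$ be the first grid point with
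$$g_{s_{t+1}}(v)\le g_{s_t}(v)-\theta\Delta.$$
Such a point exists, since by (1) the value at the last grid point is at most $2/n^2\le\theta\Delta$.

The sequence stops at an index $r\le2/\theta$. Put $s_{r+1}=\infty$ and $X_\infty=0$. By (1), one grid step above $\sigma$ changes $g_s(v)$ by at most $2\theta\Delta$. Hence
$$g_{s_t}(v)-g_{s_{t+1}}(v)\le3\theta\Delta\qquad(0\le t\le r). \tag{9}$$
Include the probes $(\sigma,\Delta,s_t)$, $0\le t\le r$, and say that they *belong to* $v$. Sorting all these probes gives a plan.

**Probability of success.** Call a probe belonging to $v$ *successful* if it keeps the whole tuple, $z(v)$ is defined, and $\|z(v)-\bar\psi_s(v)\|^2\le\theta\Delta$.

Suppose $c_1,\dots,c_N$ were independent samples from $H_s(v,\cdot)$. By (7), the expected squared error would be at most $2\Delta/N\le\theta\Delta/4$. Also, some sample would have $H_s(v,c_i)<n^{-2}$ with probability at most $N/n$. So the sequences with squared error at most $\theta\Delta$ and no such sample have total probability at least $1/2$.

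Summing Lemma 4.3(2) over these sequences shows that the probe succeeds with probability at least $\rho^N/2$. All probes therefore succeed with probability at least $(\rho^N/2)^\ell$. There are at most $n^{K+J}$ choices of the tuple and $\Sigma$. By a union bound, with high probability Step 2 contains a fully successful execution for each choice.

**Equal types give nearly equal entries.** Take such an execution and the output tuple of the same type as ours. Fix $\sigma\in\Sigma$. Let $u,v$ be entries of our tuple, named so that $\tilde g_\sigma(u)\le\tilde g_\sigma(v)=\Delta$. Let $u',v'$ be the corresponding output entries. All four nodes lie in the set $W$ for $(\sigma,\Delta)$.

Let $s_0,\dots,s_r$ be the shifts constructed for $v$ and $\sigma$. Equality of signatures and (6) give
$$|g_{s_t}(v')-g_{s_t}(v)|\le4\theta\Delta\qquad(0\le t\le r). \tag{10}$$
With $t=0$, this handles $u=v$. Assume now that $u\ne v$, and let $(\hat u,\hat v)$ stand for either $(u,v)$ or $(u',v')$. By (8), (9), (10) and the success of the probes $(\sigma,\Delta,s_t)$,
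$$g_{s_t}(\hat v)-g_{s_{t+1}}(\hat v)\le11\theta\Delta,\qquad\|z(\hat v)-\bar\psi_{s_t}(\hat v)\|^2\le11\theta\Delta. \tag{11}$$

Let $s^*$ be the shift of the first round separating $\hat u$ and $\hat v$, or $\infty$ if there is none. It is the same for both pairs. Lemmas 4.3(1) and 2.1 give
$$0\le g_s(\hat u,\hat v)\le2\theta\Delta\qquad\text{for all }s\ge\max(s^*,\sigma). \tag{12}$$
If $s^*\le\sigma$, the two entries of $X_\sigma$ therefore differ by at most $2\theta\Delta$.

Otherwise, choose $t$ with $s_t<s^*\le s_{t+1}$. Apply the Cauchy–Schwarz inequality to the positive semidefinite matrix $X_{s_t}-X_{s_{t+1}}$. With (11) and (12), it gives
$$g_{s_t}(\hat u,\hat v)\le2\theta\Delta+\sqrt{2\Delta\cdot11\theta\Delta}\le7\sqrt\theta\,\Delta.$$
Since $s_t<s^*$, the nodes $\hat u$ and $\hat v$ have equal labels throughout the probe $(\sigma,\Delta,s_t)$. So $z(\hat u)=z(\hat v)$ in that probe. By (7), (8) and (11),
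$$|\langle\bar\psi_{s_t}(\hat v),\psi(\hat u)\rangle-a(\hat u)|\le\sqrt{22\theta}\,\Delta+2\theta\Delta\le7\sqrt\theta\,\Delta.$$
Finally, (1) and (7) give the identity
$$g_\sigma(\hat u,\hat v)=g_{s_t}(\hat u,\hat v)+(1-\sigma/s_t)\langle\bar\psi_{s_t}(\hat v),\psi(\hat u)\rangle.$$
Thus $g_\sigma(\hat u,\hat v)$ is within $14\sqrt\theta\,\Delta$ of $(1-\sigma/s_t)a(\hat u)$. As $a(u)=a(u')$, we have in every case
$$|g_\sigma(u',v')-g_\sigma(u,v)|\le28\sqrt\theta\,\Delta.$$

**Shifts outside the grid.** Round a given shift $\sigma^\circ$ down to $\sigma\in\Lambda$. By (1), this changes each relevant entry by at most $2\theta\Delta$. Also $\Delta\le(1+\theta)^2g_{\sigma^\circ}(v)$. The total error is at most $32\sqrt\theta\,\Delta\le\delta g_{\sigma^\circ}(v)$. ∎

A resistance $R_s(u,v)$ can be much smaller than $g_s(v)$. To approximate it with small relative error, we pass to a larger shift.

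**Corollary 4.5.** *Within bounds of the same form as in Theorem 4.4, one can compute a list with the following property, with high probability. For every $K$-tuple and every set $\Sigma\subseteq[n^{-4},n]$ of at most $J$ shifts, some listed tuple has the same colors and satisfies (5) for all $s\in\Sigma$.*

*Proof.* Put $M=6/\delta$ and run Prune$(K,JK^2,1/(16M^2))$. For each pair $u\ne v$ of the tuple and each $s\in\Sigma$, write $R=R_s(u,v)$ and choose a shift $\sigma$ as follows. If $g_s(v)\le MR$, take $\sigma=s$. Otherwise take $\sigma>s$ with $g_\sigma(v)=MR$. In the latter case $\sigma\le1/(MR)\le n$, because $R\ge2/(n+s)\ge1/n$.

Apply Theorem 4.4 to all these shifts at once. We have $g_\sigma(v)\le MR$ and $g_\sigma(u)\le(\sqrt{MR}+\sqrt R)^2\le4MR$. So corresponding entries of $X_\sigma$ on $\{u,v\}$ and $\{u',v'\}$ differ by at most $R/(4M)$. Therefore
$$|R_\sigma(u',v')-R_\sigma(u,v)|\le R/M.$$
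This proves (5) when $\sigma=s$.

When $\sigma>s$, Lemma 2.2 gives $(1-1/M)R\le R_\sigma(u,v)\le R$. Moreover $g_\sigma(v')\ge MR/2$. Applying Lemma 2.2 to $u',v'$ now yields
$$R_s(u',v')\ge\Big(1-\frac2M\Big)R,\qquad\frac1{R_s(u',v')}\ge\frac1{(1+1/M)R}-\frac2{MR}\ge\frac{1-3/M}R.$$
Since $1-3/M\ge1/(1+\delta)$, (5) follows. ∎

### 4.4 Link Recommendation

The copy of a missing edge might be an edge that $G$ already has. We prevent this for edges of large resistance, and show that the others can be dropped.

**Theorem 4.6.** *Given $k$, $J$ and $\eta\in(0,1]$, one can compute in time $\tilde O_{kJ/\eta}(m)$ a list of $\tilde O_{kJ/\eta}(1)$ subsets of $Q$, each of size at most $k$. With high probability, for every $T\subseteq Q$ of size $k$ and every set $\Sigma\subseteq[n^{-4},n]$ of at most $J$ shifts, some listed set $T'$ satisfies*
$$|D_s(T')-D_s(T)|\le\eta\qquad\text{for all }s\in\Sigma.$$

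*Proof.* Put $\zeta=\eta/(2k)$. Estimate $R_0$ on all edges within a factor of two, as in [8]. Call an edge *heavy* if its estimate is at least $\zeta/2$. Heavy edges have resistance at least $\zeta/4$, and all other edges have resistance less than $\zeta$.

The resistance of an edge is its probability of belonging to a uniform spanning tree. So the resistances of the edges inside a node set $U$ sum to at most $|U|$, and $U$ spans at most $4|U|/\zeta$ heavy edges. By repeatedly removing a node of minimum heavy degree, we orient the heavy edges with all out-degrees at most $8/\zeta$.

For each $2\le K\le2k$, perform the following trial.

1. Give every node an independent uniform mark in $\{0,\dots,K\}$.
2. Color each node by its mark and the set of marks of its out-neighbors. This uses at most $4^{K+1}$ colors.
3. Apply Corollary 4.5 with $\delta=\eta^2/(16k^3)$.
4. For each resulting tuple, list all sets of at most $k$ missing edges between its nodes.

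Let $v_1,\dots,v_K$ be the endpoints of $T$. Call the marking *good* if each $v_i$ has mark $i$, and all their out-neighbors outside the tuple have mark 0. This has probability at least $(K+1)^{-K(1+8/\zeta)}$. After $\tilde O_{k/\eta}(1)$ trials, with high probability every $T$ has had a good marking.

In such a trial, let $(v_1',\dots,v_K')$ be the tuple supplied by Corollary 4.5, and let $\hat T$ be the copy of $T$ on it. By Lemma 3.4, $|D_s(\hat T)-D_s(T)|\le\eta/2$ for all $s\in\Sigma$.

Suppose a heavy edge is directed from $v_i'$ to $v_j'$. Since colors agree, $v_i$ has an out-neighbor with mark $j$. That neighbor must be $v_j$. Then $v_iv_j\in E$, so $v_iv_j\notin T$. Hence $\hat T$ contains no heavy edge.

The set $T'=\hat T\setminus E$ is listed. By the matrix determinant lemma, deleting each of the at most $k$ parallel edges changes $D_s$ by at most $\ln(1+\zeta)$. The total additional error is at most $\eta/2$. ∎

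**Algorithm 3: Recommend$(G,k,\epsilon,p)$**

1. Compute the list of Theorem 4.6, with $J=p+1$ and $\eta$ as in Lemma 3.3.
2. Extend each listed set arbitrarily to exactly $k$ missing edges.
3. Estimate $\Phi_p(G_T)$ within relative error $\epsilon/8$ for every resulting set $T$.
4. Return a set with the smallest estimate.

*Proof of Theorem 3.1.* Let $T^*$ be optimal. The eigenvalue bounds give $n^{-3}\le\Phi_p(G_{T^*})^{-1/p}\le n$. For large $n$, the $p+1$ shifts that Lemma 3.3 requires for $T^*$ therefore lie in $[n^{-4},n]$. By Theorem 4.6, the list contains a set whose value is within a factor $(1+\epsilon/8)/(1-\epsilon/8)$ of the optimum. Step 2 can only improve this value.

For Step 3, average $y^\top(L_T^\dagger)^py$ over $O(\epsilon^{-2}\log n)$ random sign vectors $y$. This has the required accuracy with high probability [9], and takes $p$ solves per vector. The returned set thus has ratio at most
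$$\left(\frac{1+\epsilon/8}{1-\epsilon/8}\right)^2\le1+\epsilon.$$
Since $1/\eta=\mathrm{poly}(1/\epsilon)$ for fixed $p$, the total time is $\tilde O_{k/\epsilon}(m)$. ∎

The list in Theorem 4.6 is built without reference to an objective, so it has other uses.

**Theorem 4.7.** *For each of the following objectives, a randomized algorithm finds $k$ missing edges that attain at least $1-\epsilon$ times the maximum value, with high probability:*

1. *the number of spanning trees of $G_T$, in time $m(\log n)^{\mathrm{poly}(k/\epsilon)}$;*
2. *the algebraic connectivity of $G_T$, in time $m(\log n)^{f(k,\epsilon)}$ for a computable function $f$.*

*Proof.* Let $\tau(G_T)$ be the number of spanning trees. For $s=n^{-4}$, the matrix-tree theorem gives $0\le D_s(T)-\ln(sn\,\tau(G_T))\le1/n$. Apply Theorem 4.6 with $J=1$ and $\eta=\epsilon/4$, and extend the listed sets to size $k$. They can be compared by computing $D_s(T)-D_s(\emptyset)$, which takes $k$ solves and a $k\times k$ determinant.

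For algebraic connectivity, choose $p$ with $(k+2)^{1/p}\le1+\epsilon/8$. Put $\gamma=\epsilon/(8(p+1))$, $\eta=(\gamma/2)^p$ and $J=p+1$. Let $T$ be optimal, and let $T'$ be a listed set satisfying (3) with $s=\gamma\mu_2$.

Interlacing gives $\mu_i'\le\lambda_{i+k}\le\mu_{i+k}$ for $i\le n-k$. In (4), the terms with $i\ge3$ on the left therefore dominate those with $i\ge k+3$ on the right. With (2), this leaves
$$(\mu_2'/s+p+1)^{-p}\le\varphi(\mu_2'/s)\le(k+1)\varphi(\mu_2/s)+\gamma^p\le(k+2)\gamma^p.$$
Hence $\mu_2'/\mu_2\ge(k+2)^{-1/p}-\gamma(p+1)\ge1-\epsilon/4$.

Extend the listed sets to size $k$. Estimate each algebraic connectivity within a factor $1+\epsilon/4$, using the nearly linear-time inverse power method of [6], and return the best set. ∎

## 5 Related Work

**Greedy Edge Addition.** The closest work is that of Zhou and Zhang [1]. It supplies Problem 1 and the idea of combining projections, Laplacian solvers and pruning to solve it. For the Kirchhoff index, the problem is NP-hard [13], the submodularity ratio can tend to zero [14], and the final value of the greedy solution can exceed the optimum by an unbounded factor [15]. For spanning trees, a fast greedy algorithm obtains a constant fraction of the optimal increase in the logarithm of their number [20].

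**Approximation with Larger Budgets.** For the Kirchhoff index, the algorithm of [16] adds at most $2k(1+\epsilon)$ edges and obtains at most $2(1+1/\epsilon)$ times the optimum, plus $n(n-1)$. Bicriteria algorithms for algebraic connectivity appear in [17, 18]. Methods from experimental design give ratios close to one when the budget is sufficiently large compared with $n$ [19]. These algorithms run in time polynomial in $k$, which ours does not. To our knowledge, no earlier algorithm for Problem 1 achieves ratio $1+\epsilon$ on all graphs with exactly $k$ edges and an exponent of $n$ independent of $k$.

**Sketching and Sampling.** Several of our ingredients are known. The resistance sketch is due to Spielman and Srivastava [8]. Algorithm 1 is a form of correlated sampling [21]. It uses isolation by subsampling [22] and the recovery of a dominant item bit by bit [23]. Replacing $\bar\psi_s(v)$ by an empirical average is Maurey's method [24]. The trace computation in Lemma 3.4 rests on Foster's theorem, and the marks in Theorem 4.6 are an instance of random separation [25]. Describing a relation by node colors and the depth of a common ancestor follows the low shrubdepth decompositions of sparse graph theory [26]. Our contribution is to show that Laplacian resolvents of arbitrary graphs admit such descriptions approximately, and that they can be found quickly.

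## 6 Conclusion

For every fixed number of new links, the total biharmonic distance can be minimized to any fixed relative accuracy in nearly linear time, although exact minimization is W[1]-hard. The same pruning procedure serves several other standard spectral objectives.

The result is theoretical. The exponent of the logarithm is a large polynomial in $k/\epsilon$, and we make no claim of practical speed. Our guarantees concern the final value, as in Problem 1, and do not give the same ratio for the decrease $B(G)-B(G_T)$. They also require every missing edge to be available. Reducing the dependence on $k$ and $\epsilon$ is the main remaining problem.

## References

[1] X. Zhou and Z. Zhang. Minimizing total biharmonic distance in large graphs via link recommendation. KDD 2026. arXiv:2606.17703.

[2] D. J. Klein and M. Randić. Resistance distance. J. Math. Chem. 12, 1993.

[3] Y. Lipman, R. M. Rustamov and T. A. Funkhouser. Biharmonic distance. ACM Trans. Graph. 29, 2010.

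[4] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson. Coherence in large-scale networks: dimension-dependent limitations of local feedback. IEEE Trans. Automat. Control 57, 2012.

[5] M. Tyloo, T. Coletta and P. Jacquod. Robustness of synchrony in complex networks and generalized Kirchhoff indices. Phys. Rev. Lett. 120, 2018.

[6] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM J. Matrix Anal. Appl. 35, 2014.

[7] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. J. Comput. Syst. Sci. 66, 2003.

[8] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput. 40, 2011.

[9] H. Avron and S. Toledo. Randomized algorithms for estimating the trace of an implicit symmetric positive semi-definite matrix. J. ACM 58, 2011.

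[10] R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[11] J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci. 72, 2006.

[12] B. Codenotti, I. Gerace and S. Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. Linear Algebra Appl. 285, 1998.

[13] R. E. Kooij and M. A. Achterberg. Minimizing the effective graph resistance by adding links is NP-hard. Oper. Res. Lett. 51, 2023.

[14] M. A. Achterberg and R. E. Kooij. On the non-submodularity of the problem of adding links to minimize the effective graph resistance. arXiv:2501.03363.

[15] Unbounded cost-ratio gaps and cost-gain separation for greedy Kirchhoff-index edge augmentation. arXiv:2612.14559.

[16] Graph augmentation for minimizing effective resistances using column subset selection. arXiv:2612.12105.

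[17] A. Kolla, Y. Makarychev, A. Saberi and S.-H. Teng. Subgraph sparsification and nearly optimal ultrasparsifiers. STOC 2010.

[18] Edge augmentation to improve algebraic connectivity. arXiv:2612.09517.

[19] L. C. Lau and H. Zhou. A local search framework for experimental design. arXiv:2010.15805.

[20] H. Li, S. Patterson, Y. Yi and Z. Zhang. Maximizing the number of spanning trees in a connected graph. IEEE Trans. Inf. Theory 66, 2020.

[21] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM 49, 2002.

[22] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. Theoret. Comput. Sci. 47, 1986.

[23] G. Cormode and S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. ACM Trans. Database Syst. 30, 2005.

[24] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–1981.

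[25] L. Cai, S. M. Chan and S. O. Chan. Random separation: a new method for solving fixed-cardinality optimization problems. IWPEC 2006.

[26] J. Gajarský et al. First-order interpretations of bounded expansion classes. ACM Trans. Comput. Log. 21, 2020.

## Appendix A: Proof of Theorem 3.2

We reduce from deciding whether a graph $Y$ on $\{1,\dots,h\}$ has a $k$-clique, where $2\le k\le h$. This problem is NP-hard and W[1]-hard. Under the Exponential Time Hypothesis, it has no $f(k)h^{o(k)}$-time algorithm [11].

**A symmetric instance.** We first pass to a circulant graph, following the idea of [12]. Put $M=3h^3+1$ and $a_i=i+i^2M+i^3M^2$. A sum of three of the $a_i$ determines the first three power sums of their indices, and hence the multiset of indices.

Let $q=3a_h+1$. Let $C$ be the graph on $\mathbb Z_q$ in which two residues are adjacent when their difference is $a_i-a_j$ for an edge $ij$ of $Y$. A $k$-clique of $Y$ gives one of $C$.

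Conversely, translate a $k$-clique of $C$ so that it contains 0. Its other elements correspond to $k-1$ ordered edges of $Y$. For two of them, $(i,j)$ and $(i',j')$, adjacency gives an equality of multisets
$$\{i,j',y\}=\{j,i',y'\}$$
for some edge $yy'$ of $Y$. This forces the two ordered edges to agree in one coordinate and to be adjacent in the other. Ordered pairs that pairwise agree in a coordinate all agree in the same coordinate. So $Y$ has a $k$-clique.

Let $Z$ consist of two disjoint copies of the complement of $C$. It is vertex-transitive and has $\nu=2q$ nodes. It has an independent set of size $2k$ exactly when $Y$ has a $k$-clique.

**The objective.** Form $G$ by joining every node of $Z$ to every node of a new clique of size $\omega=\nu^7$. All missing edges of $G$ lie inside $Z$. Let $t_j$ be the trace of the $j$-th power of the Laplacian of $Z_T$. The formula for the Laplacian spectrum of a join gives
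$$\Phi_2(G_T)=\text{constant}+\sum_{j\ge0}(-1)^j(j+1)\,\omega^{-j-2}\,t_j.$$
Each $t_j$ is an integer in $[0,\nu^{j+1}]$, and $t_0,t_1$ are the same for all sets $T$ of size $k$.

Suppose the traces of two sets first differ at an index $j\le4$. The later terms contribute at most
$$\omega^{-j-2}\sum_{i\ge1}(5+i)\nu^{5-6i}<\omega^{-j-2}$$
to the difference of their values. So an optimal set minimizes $(t_2,-t_3,t_4)$ lexicographically. Any set that fails to do so is worse by at least $\omega^{-6}$.

**The minimizers.** Let $d_v$ be the degrees and $A$ the adjacency matrix of $Z_T$. Then
$$t_2=\sum_v(d_v^2+d_v),\qquad t_3=\sum_v(d_v^3+3d_v^2)-\operatorname{Tr}A^3,$$
$$t_4=\sum_v(d_v^4+4d_v^3)+4\sum_{uv\in E(Z_T)}d_ud_v-4\sum_vd_v(A^3)_{vv}+\operatorname{Tr}A^4.$$
Since $Z$ is regular, $t_2$ is smallest exactly when $T$ is a matching. Among matchings, $t_3$ is largest exactly when no triangle is created. Any matching between the two copies meets both conditions.

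Every node of $Z$ lies in the same number of triangles. For matchings that create no triangle, it follows that
$$t_4=\text{constant}+4e(T)+8c(T),$$
where $e(T)$ counts the edges of $Z$ between endpoints of $T$, and $c(T)$ counts new 4-cycles.

If $Y$ has a $k$-clique, match an independent set of size $k$ in one copy to one in the other. This gives $e(T)=c(T)=0$. If $Y$ has no $k$-clique, every matching of size $k$ has $e(T)>0$. So the endpoints of an optimal set are independent in $Z$ exactly when $Y$ has a $k$-clique.

The reduction has polynomial size and preserves $k$, which proves the claims about exact algorithms. Finally, $\Phi_2(G_T)\le n/\omega^2$ and $n>\omega$. A $(1+n^{-6})$-approximation therefore has additive error below $\omega^{-6}$, and also decides the clique instance. ∎
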